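# THE SMALLEST ERROR BOUND IN COMPRESSED SENSING, WITH OR WITHOUT AN ORACLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Uniform guarantees in compressed sensing bound the reconstruction error by the $\ell_1$ norm of the coefficients left out of a best $K$-term approximation. Such bounds are called optimal, but the known converses concern the worst signal in a large class. In this paper, we ask what the best bound is for each individual decay of the coefficients, even if an oracle reveals where the $K$ largest ones are. With of the order of $K\log(N/K)$ measurements, we show that there is a smallest bound, up to constants, and that it is an explicit sorted $\ell_1$ norm. No matrix and no estimator improves on it for any decay profile, whilst Iterative Hard Thresholding with Gaussian measurements attains it for all profiles at once, without the oracle.

**Index Terms**— Compressed Sensing, Iterative Hard Thresholding, Oracle Estimator, Instance Optimality

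## 1. INTRODUCTION

In compressed sensing [2], [3], a vector $\mathbf x\in\mathbb R^N$ is estimated from
$$\mathbf y=\Phi\mathbf x+\mathbf e,$$
where $\Phi$ is an $M\times N$ matrix and $\mathbf e$ is noise. Let $\mathbf x_K$ be a best $K$-term approximation to $\mathbf x$. For suitable matrices, CoSaMP [4] and Iterative Hard Thresholding [1] make an error of at most a constant times
$$\|\mathbf x-\mathbf x_K\|_2+\frac{\|\mathbf x-\mathbf x_K\|_1}{\sqrt K}+\|\mathbf e\|_2. \tag{1}$$

Blumensath and Davies [1, section 4.3] argue that (1) cannot be improved substantially, even if the positions of the $K$ largest coefficients are known, because least squares on these positions obeys a bound of the same form. Their calculation is an upper bound for one estimator. It leaves open which tails $\mathbf x-\mathbf x_K$ really force the $\ell_1$ term. It is not even clear that a best bound exists, as a matrix might do better on some tails at the expense of others.

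We show that a best bound does exist. It is obtained from (1) by giving the $j$th largest entry of the tail the weight
$$\omega_j=\min\left\{1,\sqrt{\ln(\mathrm eN/j)/L}\right\},\qquad L=\ln(\mathrm eN/K), \tag{2}$$
in the $\ell_1$ term. Section 3 recalls what is known, section 4 states the results and section 5 proves them.

## 2. THEORETICAL PRELIMINARIES

We need the isometry condition used in [1] and some notation for the decay of a vector.

### 2.1. Matrices and estimators

As in [1], we write $\beta_s\le\beta$ if
$$(1-\beta)\|\mathbf v\|_2^2\le\|\Phi\mathbf v\|_2^2\le\|\mathbf v\|_2^2$$
for all $s$-sparse $\mathbf v$. The columns of $\Phi$ are $\phi_1,\dots,\phi_N$. The vector $\mathbf v_\Gamma$ agrees with $\mathbf v$ on the index set $\Gamma$ and is zero elsewhere, and $\mathbf 1_\Gamma$ is the indicator vector of $\Gamma$.

An *oracle estimator* is an arbitrary function $\hat{\mathbf x}$ of $\mathbf y$ and of the set $\Gamma$ of positions of the $K$ largest entries of $\mathbf x$. It need not be efficient and its output need not be sparse.

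### 2.2. Tail profiles

Let $v_{(1)}\ge\dots\ge v_{(N)}$ be the sorted magnitudes of the entries of $\mathbf v$, with $v_{(N+1)}=0$. We call this sequence the *profile* of $\mathbf v$. The *tail profile* of $\mathbf x$ is the profile of $\mathbf x-\mathbf x_K$. A norm is *symmetric* if it depends on the profile only. The weights (2) define the symmetric norm
$$\|\mathbf v\|_\omega=\sum_{j=1}^N\omega_jv_{(j)}=\sum_{m=1}^N\big(v_{(m)}-v_{(m+1)}\big)\Omega_m,\qquad \Omega_m=\sum_{j\le m}\omega_j. \tag{3}$$
It lies between $\|\mathbf v\|_1/\sqrt L$ and $\|\mathbf v\|_1$. Norms with such weights are used as penalties in the SLOPE estimator [5], [6].

**Lemma 1.** *For $1\le m\le N$, we have $\sum_{j\le m}\omega_j^2\le2m\omega_m^2$ and $m\omega_m\le\Omega_m\le\sqrt2\,m\omega_m$.*

*Proof.* Since $m!\ge(m/\mathrm e)^m$, we have $\sum_{j\le m}\ln(\mathrm eN/j)\le2m\ln(\mathrm eN/m)$. Together with $\omega_j\le1$, this gives the first claim. The second follows from monotonicity of the weights and the Cauchy–Schwarz inequality. $\square$

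## 3. HARD THRESHOLDING, WIDTHS AND INSTANCE OPTIMALITY

We here state the upper bound on which we build and the two lower bounds closest to ours.

### 3.1. Iterative Hard Thresholding

The algorithm $IHT_K$ starts from $\mathbf x^{[0]}=\mathbf 0$ and takes $\mathbf x^{[n+1]}$ to be a best $K$-term approximation to $\mathbf x^{[n]}+\Phi^T(\mathbf y-\Phi\mathbf x^{[n]})$.

**Theorem 2** ([1, equation (27)]). *If $\beta_{3K}<1/\sqrt{32}$, then for all $\mathbf x$, $\mathbf e$ and $n$,*
$$\|\mathbf x_K-\mathbf x^{[n]}\|_2\le2^{-n}\|\mathbf x_K\|_2+4\|\Phi(\mathbf x-\mathbf x_K)+\mathbf e\|_2.$$

The bound (1) then follows from the inequality $\|\Phi\mathbf v\|_2\le\|\mathbf v\|_2+\|\mathbf v\|_1/\sqrt K$ of Needell and Tropp [4].

### 3.2. Widths and instance optimality

**Theorem 3** ([7], [8] for (a) and [9] for (b)). *There is an absolute constant $c>0$ such that the following hold for every $\Phi$ with $M<N$.*

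*(a) The null space of $\Phi$ contains a non-zero $\mathbf v$ with $\|\mathbf v\|_2\ge c\min\{1,\sqrt{\ln(\mathrm eN/M)/M}\}\,\|\mathbf v\|_1$.*

*(b) If a function $\hat{\mathbf x}$ of $\Phi\mathbf x$ satisfies $\|\hat{\mathbf x}-\mathbf x\|_2\le\kappa\|\mathbf x-\mathbf x_K\|_2$ for all $\mathbf x$, then $\kappa\ge c\sqrt{N/M}$.*

Each part supplies one bad signal for one choice of norm, and neither allows the decay of that signal to be prescribed. The same is true of the bounds for $\ell_1$ recovery in [10]. The oracle comparisons in [11] and [12] concern the effect of random noise.

## 4. THE SMALLEST ERROR BOUND

### 4.1. Main Result

The main result is a lower bound for every matrix and every tail.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $2\le K<N$ and $A\ge1$, and let $\Phi$ be any matrix with $M\le AKL$ rows.*

*(a) Assume $N\ge CA^6KL$ and $\mathbf e=\mathbf 0$. If $F$ is a symmetric norm and some oracle estimator satisfies $\|\hat{\mathbf x}-\mathbf x\|_2\le F(\mathbf x-\mathbf x_K)$ for all $\mathbf x$, then*
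$$F(\mathbf x-\mathbf x_K)\ge\frac c{A^3}\,\frac{\|\mathbf x-\mathbf x_K\|_\omega}{\sqrt K}\quad\text{for every }\mathbf x. \tag{4}$$

*(b) Assume $\|\Phi\mathbf v\|_2\le\|\mathbf v\|_2$ for all $2$-sparse $\mathbf v$. For every tail profile $\mathbf a$, every $\epsilon\ge\|\mathbf a\|_2$ and every oracle estimator, there are a signal $\mathbf x$ with tail profile exactly $\mathbf a$ and noise with $\|\mathbf e\|_2\le\epsilon$ such that*
$$\|\hat{\mathbf x}-\mathbf x\|_2\ge\frac c{A^3}\left[\|\mathbf x-\mathbf x_K\|_2+\frac{\|\mathbf x-\mathbf x_K\|_\omega}{\sqrt K}+\epsilon\right]. \tag{5}$$

In part (b), both the matrix and the estimator may be designed for the given $\mathbf a$ and $\epsilon$. The next theorem shows that this knowledge and the oracle are together worth only a constant factor.

**Theorem 5.** *Let $N\ge6K$ and $M\ge4\cdot10^4KL$. Let $\Phi=\mathbf G/(1.04\sqrt M)$, where $\mathbf G$ has independent standard normal entries. With probability at least $1-4\mathrm e^{-KL/2}$, we have $\beta_{6K}\le25/169$ and, for all $\mathbf x$, $\mathbf e$ and $n$, the iterates of $IHT_K$ satisfy*
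$$\|\mathbf x^{[n]}-\mathbf x\|_2\le2^{-n}\|\mathbf x_K\|_2+5\left[\|\mathbf x-\mathbf x_K\|_2+\frac{\|\mathbf x-\mathbf x_K\|_\omega}{\sqrt K}+\|\mathbf e\|_2\right], \tag{6}$$
*whilst those of $IHT_{2K}$ satisfy*
$$\|\mathbf x^{[n]}-\mathbf x\|_2\le2^{-n}\|\mathbf x\|_2+9\,\frac{\|\mathbf x-\mathbf x_K\|_\omega}{\sqrt K}+4\|\mathbf e\|_2. \tag{7}$$

### 4.2. Comparison to earlier bounds

Firstly, let $M$ be a fixed, sufficiently large multiple of $KL$, and let $N/K$ be large. By (4) and (7), $\|\cdot\|_\omega/\sqrt K$ is, up to a constant, the smallest symmetric norm of the tail that can appear in a uniform guarantee. A $K$-sparse estimate always has an error of at least $\|\mathbf x-\mathbf x_K\|_2$, so for such estimates the smallest bound is the one in (6).

Secondly, in this regime, taking $F$ to be a multiple of the $\ell_1$ or of the $\ell_2$ norm in (4) recovers the orders $1/\sqrt K$ and $\sqrt{N/M}$ of theorem 3. Theorem 4 covers all other symmetric norms with the same constant, and part (b) involves no choice of norm at all.

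Finally, we can now say when (1) is optimal. If a fixed fraction of the $\ell_1$ norm of the tail lies in its $K(N/K)^{1-\gamma}$ largest entries, for a fixed $\gamma>0$, then $\|\cdot\|_\omega$ and $\|\cdot\|_1$ are comparable on the tail. This includes coefficients decaying like $j^{-s}$ with $s\ge1$. For $0\le s<1$, the $\ell_1$ term is too large by a factor of order $\sqrt{\ln(N/K)}$.

Theorem 5 follows from theorem 2 and standard Gaussian estimates, similar to those used for SLOPE in [6]. The new contribution is theorem 4.

### 4.3. Optimality under the isometry condition alone

The improvement in theorem 5 uses more than the restricted isometry property. If only that property is known, then (1) is the right bound for every profile, and in this sense the optimality claim in [1] is correct.

**Proposition 6.** *Let $N\ge2\cdot10^6K$ and $M\ge4\cdot10^4KL$. There is an $M\times N$ matrix with $\beta_{3K}<1/\sqrt{32}$ for which the conclusions of both parts of theorem 4 hold with $\|\cdot\|_1$ in place of $\|\cdot\|_\omega$ and with an absolute constant in place of $c/A^3$.*

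Some noise is necessary in theorem 4(b). Once $\Gamma$ and the exact profile are known, there are only finitely many possible tails, so that $K+1$ generic noiseless measurements determine $\mathbf x$.

## 5. PROOF OF THE MAIN RESULT

We use the following notation.

- $P(\mathbf a)$ is the convex hull of the vectors with profile $\mathbf a$.
- $P_\Gamma(\mathbf a)$ is the convex hull of those vectors with profile $\mathbf a$ that vanish on $\Gamma$.
- $V(m)=\{\mathbf t\in\mathbb R^N:\|\mathbf t\|_1\le1,\ \|\mathbf t\|_\infty\le1/m\}$ for real $1\le m\le N$.
- $\rho_m(\mathbf w)=\max_{\mathbf t\in V(m)}\langle\mathbf w,\mathbf t\rangle$.
- $p_i=2^{i-1}$ and $m_i=N2^{-p_i}$ for $1\le i\le J$, where $J$ is the last index with $m_J\ge\sqrt{NK}$.
- $B$ is the Euclidean unit ball of $\mathbb R^M$, $Z^\circ$ is the polar of $Z$, and $\mathcal N(X,Y)$ is the least number of translates of $Y$ that cover $X$.

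The levels $m_i$ are used only when $L\ge4$. Then $\frac14\log_2(N/K)<p_J\le\frac12\log_2(N/K)$, which gives
$$L/4\le p_J\le L,\qquad J\le1+\log_2L\le L-1. \tag{8}$$

Our aim is to cancel a large $K$-sparse vector with a tail from $P(\mathbf a)$. We first find a well spread distribution on the columns whose second moment matrix is small relative to $\Phi P(\mathbf a)$. Two sparse vectors drawn from this distribution are then matched by the pigeonhole principle.

The first step controls a determinant through a monotone change of variables. This idea is due to Klartag [14] and was applied to centroid bodies by Klartag and Milman [15]. They use the logarithmic Laplace transform, which we replace by the functions of lemma 9. Counting sparse vectors against a covering is the usual route to theorem 3(a), see [8].

### 5.1. Preliminary lemmata

The first lemma is Pisier's theorem on regular ellipsoids, with exponent one.

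**Lemma 7** (Pisier [13]). *There is an absolute constant $C_0$ such that every origin-symmetric convex body in $\mathbb R^M$ has an invertible linear image $Z$ with*
$$\max\{\mathcal N(Z,\lambda B),\ \mathcal N(B,\lambda Z),\ \mathcal N(B,\lambda Z^\circ)\}\le\mathrm e^{C_0M/\lambda}\quad\text{for all }\lambda\ge1.$$

The next lemma reduces an arbitrary profile to a few flat levels.

**Lemma 8.** *Let $L\ge4$. For every profile $\mathbf a$ there are $b_1,\dots,b_J\ge0$ with*
$$Q:=\sum_ib_iV(m_i)\subset P(\mathbf a),\qquad\|\mathbf a\|_\omega\le\frac6{\sqrt L}\sum_ib_i\sqrt{p_i}.$$

*Proof.* For integer $m$, $\rho_m(\mathbf w)$ is the mean of $w_{(1)},\dots,w_{(m)}$. The support function of $P(\mathbf a)$ is $\sum_ja_jw_{(j)}$. Summation by parts therefore gives
$$P(\mathbf a)=\sum_mm(a_m-a_{m+1})V(m).$$
Let $i(m)$ be the largest $i\le J$ with $m_i\ge m/2$, which exists because $m_1=N/2$. Put
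$$b_i=\frac12\sum_{m:\,i(m)=i}m(a_m-a_{m+1}).$$
The inclusion follows from $\frac12V(m_{i(m)})\subset V(m)$.

If $i=i(m)<J$, then $m>2N4^{-p_i}$, so that $\ln(\mathrm eN/m)\le2p_i$. If $i(m)=J$, then $1\le4p_J/L$ by (8). In both cases $\omega_m\le2\sqrt{p_{i(m)}/L}$. Equation (3) and lemma 1 now give the inequality with constant $4\sqrt2<6$. $\square$

The following lemma is the source of the weights (2). We write $g(\mathbf w)$ for a scalar function applied to each entry of $\mathbf w$.

**Lemma 9.** *Let $L\ge4$ and let $Q=\sum_ib_iV(m_i)$, where $b_i\ge0$ and $\sum_ib_i\sqrt{p_i}=1$. There is a family $\mathcal G$ of at most $L^{3J}$ odd, continuous, non-decreasing and piecewise linear functions with the following property. Whenever $\sum_ib_i\rho_{m_i}(\mathbf w)\le1$, some $g\in\mathcal G$ satisfies*
$$g(\mathbf w)\in Q,\qquad\sum_jd_j\ge\frac18,\qquad\max_jd_j\le\frac1{\sqrt{NK}}\sum_jd_j, \tag{9}$$
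*where $d_j$ is the right derivative of $g$ at $|w_j|$.*

*Proof.* Ignore the levels with $b_i=0$. For the others, put
$$n_i=\lfloor Jb_i\rho_{m_i}(\mathbf w)\rfloor+1,\qquad r_i=\frac{n_i}{Jb_i},\qquad\tau_i=\frac{r_i}{p_i}.$$
Then $1\le n_i\le J+1$, $r_i>\rho_{m_i}(\mathbf w)$ and $\sum_ib_ir_i\le2$.

Fix $i$ and let $\nu_s$ be the number of indices with $|w_j|\ge s\tau_i$. We have $\nu_0=N$. We also have $\nu_{p_i}<m_i$. Otherwise, spreading unit $\ell_1$ mass evenly over these $\nu_{p_i}$ indices, with the signs of $\mathbf w$, would give $\rho_{m_i}(\mathbf w)\ge r_i$.

As $m_i=N2^{-p_i}$, there is a first integer $s_i\ge0$ with $\nu_{s_i+1}<\nu_{s_i}/2$, and
$$s_i<p_i,\qquad\nu_{s_i}\ge N2^{-s_i}\ge2m_i.$$
Choose $N_i=N2^{-l_i}$, with an integer $0\le l_i\le s_i$, such that $\nu_{s_i}\le N_i<2\nu_{s_i}$. Define
$$g_i(z)=\frac{\operatorname{sign}z}{N_i}\min\big\{1,\max\{0,|z|/\tau_i-s_i\}\big\}.$$

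The vector $g_i(\mathbf w)$ has at most $N_i$ non-zero entries, each of magnitude at most $1/N_i\le1/m_i$. It therefore lies in $V(m_i)$.

The right derivative of $g_i$ at $|w_j|$ equals $1/(N_i\tau_i)$ for exactly $\nu_{s_i}-\nu_{s_i+1}$ indices and is zero for the others. This number of indices exceeds $\nu_{s_i}/2$, and hence exceeds both $N_i/4$ and $m_i\ge\sqrt{NK}$. The derivatives thus sum to at least $1/(4\tau_i)$, and none contributes more than a fraction $1/\sqrt{NK}$ of the sum.

The function $g=\sum_ib_ig_i$ consequently has the first and third properties in (9). The second follows from the Cauchy–Schwarz inequality:
$$\sum_jd_j\ge\frac14\sum_i\frac{b_ip_i}{r_i}\ge\frac{\left(\sum_ib_i\sqrt{p_i}\right)^2}{4\sum_ib_ir_i}\ge\frac18.$$
Finally, $g$ is determined by the triples $(n_i,s_i,l_i)$. By (8), each triple takes at most $L^3$ values. $\square$

The last lemma returns from the convex hull to an exact profile. It is a form of pipage rounding [16].

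**Lemma 10.** *Assume $\|\Phi\mathbf v\|_2\le\|\mathbf v\|_2$ for all $2$-sparse $\mathbf v$. Let $\mathbf a$ be a tail profile and let $|\Gamma|=K$. For each $\mathbf z\in P_\Gamma(\mathbf a)$ there is a vector $\mathbf t$ with profile $\mathbf a$, vanishing on $\Gamma$, such that $\|\Phi(\mathbf t-\mathbf z)\|_2\le\|\mathbf a\|_2$.*

*Proof.* We work in the coordinates outside $\Gamma$. A face of $P_\Gamma(\mathbf a)$ is the set of maximisers of a linear functional, whose coefficients we may take to be non-negative and non-increasing by symmetry. The vertices of this face arise from $(a_1,\dots,a_{N-K})$ by exchanging positions with equal coefficients and by changing signs where the coefficient is zero. Every face of positive dimension thus has two distinct vertices whose difference is $2$-sparse.

Among the minimisers of
$$\psi(\mathbf t)=\|\Phi(\mathbf t-\mathbf z)\|_2^2-\|\mathbf t\|_2^2$$
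on $P_\Gamma(\mathbf a)$, take one of largest Euclidean norm. If this $\mathbf t$ is not a vertex, it is the midpoint of a segment in $P_\Gamma(\mathbf a)$ with a $2$-sparse direction. The function $\psi$ is concave on this segment and minimal at its midpoint, so it is constant there. One endpoint is then a minimiser of larger norm, a contradiction. Hence $\mathbf t$ is a vertex, and $\psi(\mathbf t)\le\psi(\mathbf z)\le0$ proves the claim. $\square$

### 5.2. A null vector for every profile

**Proposition 11.** *There are absolute constants $c_1,C>0$ such that the following holds if $K\ge2$, $A\ge1$, $M\le AKL$ and $N\ge CA^6KL$. For every $\Phi$ and every tail profile $\mathbf a$, there are a set $\Gamma$ of size $K$ and a vector $\mathbf v$ with*
$$\Phi\mathbf v=\mathbf 0,\qquad\mathbf v_{\Gamma^c}\in P_\Gamma(\mathbf a),\qquad\|\mathbf v_\Gamma\|_2\ge\frac{c_1}{A^3}\frac{\|\mathbf a\|_\omega}{\sqrt K}. \tag{10}$$

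*Proof.* By (8), $L^{3J}=\mathrm e^{O(\ln^2L)}$. Since $N/K\ge C$, we can choose $C$ so large that
$$L\ge11,\qquad2L^{9J}\le\mathrm e^{L/100}. \tag{11}$$

We may assume $\mathbf a\ne\mathbf 0$. Take $Q$ from lemma 8 and scale $\mathbf a$ so that $\sum_ib_i\sqrt{p_i}=1$. Then $\|\mathbf a\|_\omega\le6/\sqrt L$.

Only the null space of $\Phi$ matters, and making it smaller does no harm. We may therefore assume that $\Phi$ has full row rank $M\ge1$. After multiplying $\Phi$ from the left by an invertible matrix, we may also assume that the body $Z=\Phi Q$ satisfies the bounds of lemma 7. Put
$$\lambda=100(7C_0+3)A.$$

*Step 1: a distribution on the columns.* Among the translates of $\lambda Z^\circ$, the centred one meets $B$ in the largest volume, by symmetry and the Brunn–Minkowski inequality. Hence
$$\operatorname{vol}(B\cap\lambda Z^\circ)\ge\mathrm e^{-C_0M/\lambda}\operatorname{vol}B.$$
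For $\theta\in\lambda Z^\circ$, the vector $\mathbf w=\Phi^T\theta/\lambda$ satisfies the hypothesis of lemma 9, because $\sum_ib_i\rho_{m_i}$ is the support function of $Q$. There is therefore a single $g\in\mathcal G$ for which (9) holds on a Borel set $U\subset B$ of values of $\theta$ with
$$\operatorname{vol}U\ge L^{-3J}\mathrm e^{-C_0M/\lambda}\operatorname{vol}B. \tag{12}$$

Consider the continuous, piecewise affine map
$$f(\theta)=\theta+\lambda^{-2}\Phi\,g(\Phi^T\theta/\lambda).$$
As $g$ is non-decreasing, $\langle f(\theta)-f(\theta'),\theta-\theta'\rangle\ge\|\theta-\theta'\|_2^2$, so $f$ is injective. By (9), $f(U)\subset B+\lambda^{-2}Z$. Covering $Z$ by translates of $\lambda B$ gives
$$\operatorname{vol}f(U)\le\mathrm e^{C_0M/\lambda}(1+1/\lambda)^M\operatorname{vol}B. \tag{13}$$

Outside finitely many hyperplanes, the Jacobian matrix of $f$ is $\mathbf I+\lambda^{-3}\sum_jd_j\phi_j\phi_j^T$. The integral of its determinant over $U$ equals $\operatorname{vol}f(U)$. By (12) and (13), there is a point of $U$ at which this determinant is at most
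$$D:=L^{3J}\mathrm e^{(2C_0+1)M/\lambda}.$$
At this point, put
$$\pi_j=\frac{d_j}{\sum_ld_l},\qquad\mathbf S=\frac1{8\lambda^3}\sum_j\pi_j\phi_j\phi_j^T.$$
The last two properties in (9) give
$$\max_j\pi_j\le\frac1{\sqrt{NK}},\qquad\det(\mathbf I+\mathbf S)\le D. \tag{14}$$

*Step 2: a small covering.* Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $\mathbf S$ that exceed one. By (14), $2^n\le D$ and $\prod_l\mu_l\le D$.

Let $E$ be the projection of $\mathbf S^{1/2}B$ onto the span of the corresponding eigenvectors. It contains the unit ball of that subspace. The balls of radius $1/2$ around a maximal $1$-separated subset of $E$ therefore have disjoint interiors and lie in $\frac32E$. Comparing volumes, $E$ is covered by at most $3^n\prod_l\sqrt{\mu_l}\le D^3$ unit balls.

The remaining semi-axes of $\mathbf S^{1/2}B$ are at most one, so $\mathcal N(\mathbf S^{1/2}B,2B)\le D^3$. By lemma 7, the choice of $\lambda$ and (11),
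$$\mathcal N(\mathbf S^{1/2}B,2\lambda Z)\le L^{9J}\mathrm e^{(7C_0+3)M/\lambda}\le\tfrac12\mathrm e^{KL/50}. \tag{15}$$

*Step 3: two sparse vectors with close images.* Let $k=\lfloor K/2\rfloor\ge K/3$. Draw independent indices $j_1,\dots,j_k$ from $\pi$ and independent uniform signs $\varepsilon_1,\dots,\varepsilon_k$, and put
$$\xi=\sum_{l=1}^k\varepsilon_l\mathbf 1_{\{j_l\}}.$$
The vector $\Phi\xi$ lies in the range of $\mathbf S$ and has second moment matrix $8\lambda^3k\mathbf S$. The mean of $(\Phi\xi)^T\mathbf S^\dagger\Phi\xi$, where $\dagger$ denotes the pseudo inverse, is thus at most $8\lambda^3kM$. By Markov's inequality,
$$\Phi\xi\in4\lambda^{3/2}\sqrt{kM}\,\mathbf S^{1/2}B$$
with probability at least $1/2$.

Put $\sigma=8\lambda^{5/2}\sqrt{kM}$. By (15), some translate of $\sigma Z$ contains $\Phi\xi$ with probability at least $\mathrm e^{-KL/50}$. Fix one outcome $\xi'$ whose image lies in this translate.

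Call the $l$th draw *repeated* if $j_l$ is in the support of $\xi'$ or equals an earlier draw. Given the earlier draws, this has probability at most $2k/\sqrt{NK}\le\mathrm e^{-(L-1)/2}$. As $L\ge11$, the probability of more than $k/3$ repeated draws is at most
$$2^k\mathrm e^{-k(L-1)/6}\le\mathrm e^{-kL/12}\le\mathrm e^{-KL/36}<\mathrm e^{-KL/50}.$$
Some outcome $\xi$ therefore has its image in the same translate and has at most $k/3$ repeated draws.

For this outcome, at least $2k/3$ distinct indices outside the support of $\xi'$ are drawn, and at most $k/3$ of them are drawn again. Hence $\xi-\xi'$ is $K$-sparse, has at least $k/3$ entries of magnitude one, and satisfies $\Phi(\xi-\xi')\in2\sigma Z$.

The vector $\mathbf u=(\xi-\xi')/(2\sigma)$ thus satisfies $\Phi\mathbf u=\Phi\mathbf q$ for some $\mathbf q\in Q$, and
$$\|\mathbf u\|_2\ge\frac1{28\lambda^{5/2}\sqrt M}\ge\frac{c_2}{A^3\sqrt{KL}}$$
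with an absolute constant $c_2>0$ that does not depend on $C$.

*Step 4: the null vector.* Let $\Gamma$ be a set of size $K$ containing the support of $\mathbf u$, and put $\mathbf v=\mathbf u-\mathbf q$. Then $\Phi\mathbf v=\mathbf 0$.

Since $\|\mathbf q\|_\infty\le\sum_ib_i/m_i\le1/\sqrt{NK}$, we have $\|\mathbf q_\Gamma\|_2\le1/\sqrt N$. This is at most $\|\mathbf u\|_2/2$ if $C\ge4/c_2^2$. The inequality in (10) follows with $c_1=c_2/12$.

Lastly, the restriction to $\Gamma^c$ of a vector with profile $\mathbf a$ has $j$th largest magnitude at most $a_j$. It therefore lies in a box whose corners belong to $P_\Gamma(\mathbf a)$. Since $-\mathbf q\in P(\mathbf a)$, convexity gives $\mathbf v_{\Gamma^c}=-\mathbf q_{\Gamma^c}\in P_\Gamma(\mathbf a)$. $\square$

### 5.3. Proof of the lower bounds in theorem 4

*Proof of (a).* Given a tail profile $\mathbf a$, take $\Gamma$ and $\mathbf v$ from proposition 11. For large $h$, the signals $\mathbf x^\pm=h\mathbf 1_\Gamma\pm\mathbf v$ have the same measurements, and both have their $K$ largest entries on $\Gamma$. They receive the same estimate, so one of the two errors is at least $\|\mathbf v\|_2$. Their tails $\pm\mathbf v_{\Gamma^c}$ lie in $P(\mathbf a)$, on which $F\le F(\mathbf a)$. Thus $F(\mathbf a)\ge\|\mathbf v_\Gamma\|_2$, and (10) gives (4). $\square$

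*Proof of (b).* Take a signal with tail profile $\mathbf a$ whose $K$ largest entries are very large. Changing one of these entries by $\pm\epsilon$ can be cancelled by noise of norm at most $\epsilon$. Some admissible signal therefore has an error of at least $\epsilon\ge\|\mathbf a\|_2$. It remains to obtain the middle term of (5), since the largest of three terms is at least a third of their sum.

If $N<CA^6KL$, lemma 1 and the Cauchy–Schwarz inequality give
$$\frac{\|\mathbf a\|_\omega}{\sqrt K}\le\sqrt{\frac{2N}{KL}}\,\|\mathbf a\|_2\le\sqrt{2C}A^3\epsilon,$$
and we are done.

Otherwise, take $\Gamma$ and $\mathbf v$ from proposition 11, and round $\mathbf v_{\Gamma^c}$ to a vector $\mathbf t$ by lemma 10. Then $\mathbf v'=\mathbf v_\Gamma+\mathbf t$ satisfies $\|\Phi\mathbf v'\|_2\le\epsilon$. For large $h$, the signals $h\mathbf 1_\Gamma\pm\mathbf v'$ have tail profile $\mathbf a$ and the same oracle set $\Gamma$. With noise $\mp\Phi\mathbf v'$ they give the same observation. One of the two errors is thus at least $\|\mathbf v_\Gamma\|_2$, and (10) completes the proof. $\square$

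### 5.4. Proof of theorem 5 and proposition 6

*Proof of theorem 5.* Put $\ell_m=m\ln(\mathrm eN/m)$, which increases with $m\le N$. For $m\ge K$, let
$$\gamma_m=\sqrt{\ell_m/\ell_K}=\omega_m\sqrt{m/K}\ge1.$$
For a fixed support of size $m$, with probability at least $1-2\mathrm e^{-r^2/2}$, all unit vectors on that support satisfy $\big|\|\mathbf G\mathbf v\|_2-\sqrt M\big|\le\sqrt m+r$, see [17, theorem II.13].

We take $r=2\sqrt{\ell_m}$ and sum over the at most $\mathrm e^{\ell_m}$ supports of each size $m\ge K$. As $\ell_m\ge(KL+m)/2$, the total failure probability is at most $4\mathrm e^{-KL/2}$. Outside this event,
$$\big|1.04\|\Phi\mathbf v\|_2-1\big|\le0.015\,\gamma_m$$
for all $m\ge K$ and all $m$-sparse unit vectors. Since $\gamma_{6K}\le\sqrt6$, this gives
$$\tfrac{12}{13}\|\mathbf v\|_2\le\|\Phi\mathbf v\|_2\le\|\mathbf v\|_2\quad\text{for all $6K$-sparse }\mathbf v, \tag{16}$$
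so that $\beta_{6K}\le25/169<1/\sqrt{32}$. It also gives $\|\Phi\mathbf v\|_2\le\gamma_m\|\mathbf v\|_2$ for $m$-sparse $\mathbf v$.

Now write an arbitrary $\mathbf v$ as $\sum_m(v_{(m)}-v_{(m+1)})\mathbf s_m$, where $\mathbf s_m$ carries the signs of the $m$ largest entries of $\mathbf v$. The terms with $m<K$ add up to a $K$-sparse vector of norm at most $\|\mathbf v\|_2$. For $m\ge K$, both $\|\Phi\mathbf s_m\|_2$ and $\|\mathbf s_m-\mathbf s_K\|_2$ are at most $\gamma_m\sqrt m\le\Omega_m/\sqrt K$. By (3),
$$\|\Phi\mathbf v\|_2\le\|\mathbf v\|_2+\frac{\|\mathbf v\|_\omega}{\sqrt K},\qquad\|\mathbf v-\mathbf v_K\|_2\le\frac{\|\mathbf v\|_\omega}{\sqrt K}. \tag{17}$$

Theorem 2 and the first inequality in (17) give (6). For (7), use theorem 2 with $2K$ in place of $K$, apply the first inequality to $\mathbf x-\mathbf x_{2K}$ and apply the second to $\mathbf x-\mathbf x_K$. $\square$

*Proof of proposition 6.* Fix $\Gamma$ of size $K$ and put
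$$\mathbf v=\frac{\mathbf 1_{\Gamma^c}}{N-K}+\frac{\mathbf 1_\Gamma}{1000K},$$
so that $\|\mathbf v\|_2^2\le2\cdot10^{-6}/K$. By the previous proof and Markov's inequality, there is a matrix $\Psi$ that satisfies (16) and $\|\Psi\mathbf v\|_2\le2\|\mathbf v\|_2$. Define
$$\Phi\mathbf x=\frac1{1.005}\,\Psi\big(\mathbf x-\langle\mathbf 1_{\Gamma^c},\mathbf x\rangle\mathbf v\big).$$
For $3K$-sparse $\mathbf x$, we have $|\langle\mathbf 1_{\Gamma^c},\mathbf x\rangle|\,\|\Psi\mathbf v\|_2\le0.005\|\mathbf x\|_2$. Hence
$$\beta_{3K}\le1-\left(\frac{12/13-0.005}{1.005}\right)^2<0.17<\frac1{\sqrt{32}}.$$

For any tail profile $\mathbf a$, the vector $\|\mathbf a\|_1\mathbf v$ lies in the null space of $\Phi$. Its part outside $\Gamma$ is the average of all permutations of $(a_1,\dots,a_{N-K})$ and so belongs to $P_\Gamma(\mathbf a)$. Its part on $\Gamma$ has norm $\|\mathbf a\|_1/(1000\sqrt K)$. The arguments of section 5.3 now apply with this vector in place of the one in (10), and no condition relating $N$ to $A$ is needed. $\square$

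## 6. CONCLUSIONS

With of the order of $K\log(N/K)$ measurements, the error that the tail of a signal can cause is governed by the sorted $\ell_1$ norm with weights (2). Every matrix and every estimator incurs this error for every tail profile, even when the positions of the largest coefficients are known. Iterative Hard Thresholding with a Gaussian matrix does no worse, up to constants. The usual $\ell_1$ bound is sharp for every profile if only the restricted isometry property is assumed, but for the best matrices it can be too large by a factor of order $\sqrt{\log(N/K)}$.

We have not optimised the factor $A^{-3}$. Our results therefore do not determine the smallest bound when $M$ is of larger order than $K\log(N/K)$.
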